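# A short proof that language identification has no maximal inference degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that every oracle is strictly surpassed by another for the identification of recursively enumerable languages from positive data. They derived this from a separation theorem for prescribed pairs of oracles, proved with locking sequences. This note proves that theorem, under the same hypotheses, by running the learner on one explicit text for each index. The same argument covers vacillatory identification, and a change in one test covers behaviorally correct identification. The non-existence of a maximal degree also gets a direct proof, in which the stronger learner merely looks up its first datum in a table.

**Keywords:** Inductive inference, learning from positive data, oracles, inference degrees

## 1 Introduction

A learner is shown the members of an unknown language one at a time, and guesses a grammar after each. In Gold's model [5], it succeeds if its guesses settle on a correct grammar. An oracle may enlarge what an algorithmic learner can achieve, and one may ask whether some oracle is best. For computable functions the halting set is such an oracle [1].

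Jain and Sharma [6] proved that for languages there is none. Their main theorem says that if the set of indices of the finite columns of $B$ is not $\Sigma_2^C$, then some class is identifiable with oracle $B$ but not with oracle $C$. Their proof expresses the finiteness of a column by the existence of a locking sequence [3], and quotes a separate locking sequence lemma for each of three criteria. Classes of the same shape occur in the counting argument of Osherson, Stob and Weinstein [8] that no countable set of learners covers all identifiable classes. Kummer and Stephan [7] refined the result of [6]. (I cite [8] from memory and have not been able to compare the proofs in [7].)

The present note returns to Gold's adversary, which repeats a datum until the learner's guess passes a test and then moves to the next datum. That adversary is due to Gold [5], and the separating class is a subclass of the one in [6]. Beros [2] also bounds the complexity of texts on which a learner fails, for a different purpose.

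The contribution here is the choice of test: *repeat the $n$-th datum while the guess is a grammar $e\le n$ that generates too many elements.* The learner fails on the resulting text. Since only finitely many grammars matter at each stage, one jump of its oracle can tell whether the text gets stuck there. These two observations give the theorem. They replace the locking sequence lemmas, the quantification over all extensions of a sequence, and the separate treatment of vacillation. The qualitative result needs neither the arithmetical hierarchy nor an uncountable family of classes.

Sections 2 and 3 fix notation and definitions. Sections 4.1 and 4.2 prove all the theorems and corollaries of [6]. Section 4.3 supplies an extension that [6] leaves to the reader.

## 2 Notation

Let $N=\{0,1,2,\ldots\}$, and let $\langle\cdot,\cdot\rangle$ be a computable bijection from $N^2$ to $N$. We write $W_e$ for the $e$-th r.e. set and call $e$ a *grammar* for it. The class of all r.e. sets is $\mathcal E$. For $a\in N$, $X=^aY$ means that $X$ and $Y$ differ in at most $a$ elements, and $X=^*Y$ means that they differ in finitely many. Proper inclusion is written $\subset$.

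The first two jumps of $C$ are $C'$ and $C''$. The only result we quote is Post's theorem [9]: for $k\ge1$, the $k$-th jump of $C$ decides every $\Sigma_k^C$ predicate, and the sets r.e. in that jump are exactly the $\Sigma_{k+1}^C$ sets.

## 3 Preliminaries

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers occurring in it. A *text for* $L$ is an infinite such sequence with content $L$. The first $t$ terms of a text $T$ form $T[t]$, and $|\sigma|$ is the length of a finite sequence $\sigma$.

A *machine* $\mathbf M$ is an oracle algorithm that maps finite sequences to grammars. As in [6], machines are total with every oracle. The *conjectures* of $\mathbf M^A$ on $T$ are the terms of the sequence $\mathbf M^A(T[0]),\mathbf M^A(T[1]),\ldots$. A conjecture $e$ is *$a$-correct* if $W_e=^a\mathrm{content}(T)$.

The explanatory, vacillatory and behaviorally correct criteria are as follows (see [4, 5, 6]).

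**Definition 1** Let $a,b\in N\cup\{*\}$ with $b\neq0$. We say that $\mathbf M^A$ *succeeds on* $T$ in the sense of

1. $\mathbf{TxtEx}^a$, if its conjectures are eventually constant, with an $a$-correct value;
2. $\mathbf{TxtFex}^a_b$, if its conjectures are bounded, at most $b$ values occur infinitely often, and these values are $a$-correct;
3. $\mathbf{TxtBc}^a$, if all but finitely many of its conjectures are $a$-correct.

**Definition 2** Let $\mathbf I$ be one of these criteria and let $\mathcal L\subseteq\mathcal E$. Then $\mathbf M^A$ $\mathbf I$-*identifies* $\mathcal L$ if it succeeds in the sense of $\mathbf I$ on every text for every member of $\mathcal L$. The classes so identified by some machine with oracle $A$ form $\mathbf O^A\mathbf I$.

We abbreviate $\mathbf{TxtEx}^0$ to $\mathbf{TxtEx}$. Directly from the definitions,

$$\mathbf O^A\mathbf{TxtEx}\subseteq\mathbf O^A\mathbf I\subseteq\mathbf O^A\mathbf{TxtBc}^*\quad\text{for every criterion }\mathbf I. \tag{1}$$

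Also, $\mathbf O^A\mathbf{TxtFex}^a_*$ includes both $\mathbf O^A\mathbf{TxtEx}^a$ and $\mathbf O^A\mathbf{TxtFex}^a_b$.

## 4 Results

For $i\in N$ and $n\in N\cup\{\infty\}$, let

$$L_{i,n}=\{\langle i,x\rangle\mid x\in N,\ 1\le x\le n\},$$

and let $G_{i,n}$ be a grammar for $L_{i,n}$ computed from $i$ and $n$.

Given a machine $\mathbf M$, an oracle $C$ and sets of grammars $D_1,D_2,\ldots$, define a text $T_i$ by starting with the empty sequence $\sigma$ and running stages $n=1,2,\ldots$ in turn.

> **Stage $n$.** Append $\langle i,n\rangle$ to $\sigma$. While $\mathbf M^C(\sigma)\in D_n$, append it again.

If some stage $n$ never ends, we say that $T_i$ *stalls*, and it is a text for $L_{i,n}$. Otherwise it is a text for $L_{i,\infty}$. In both cases its content is r.e.

### 4.1 $\mathbf O^A\mathbf{TxtEx}^a$- and $\mathbf O^A\mathbf{TxtFex}^a_b$-identification

**Lemma 1** *Let $a\in N$ and $D_n=\{e\le n\mid \mathrm{card}(W_e)>n+a\}$. Then $\mathbf M^C$ fails on $T_i$ in the sense of $\mathbf{TxtFex}^a_*$.*

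PROOF. If $T_i$ stalls at stage $n$, its content has $n$ elements, while all but finitely many conjectures generate more than $n+a$.

Otherwise its content is infinite. If the conjectures are unbounded, $\mathbf M^C$ fails. If they are bounded by $k$, then each stage $n\ge k$ ends with a conjecture $e\le n$ outside $D_n$, and such an $e$ generates a finite set. So infinitely many conjectures are not $a$-correct. ∎

The next result is the main theorem of [6], Theorem 1 there, together with its vacillatory version, Theorem 2 there.

**Theorem 1** *Let $a\in N$, let $A_0,A_1,\ldots\subseteq N$, and put $B=\{\langle i,x\rangle\mid x\in A_i\}$ and $S=\{i\mid A_i\text{ is finite}\}$. If $S\notin\Sigma_2^C$, then some class in $\mathbf O^B\mathbf{TxtEx}$ lies outside $\mathbf O^C\mathbf{TxtFex}^a_*$, and hence outside $\mathbf O^C\mathbf{TxtEx}^a$.*

PROOF. Take

$$\mathcal L=\{L_{i,\infty}\mid i\in S\}\cup\{L_{i,n}\mid i\notin S,\ 1\le n<\infty\}.$$

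**Claim 1** $\mathcal L\in\mathbf O^B\mathbf{TxtEx}$.

PROOF. On input $\sigma$, output $0$ if no number has appeared. Otherwise let $\langle i,n\rangle$ be the first datum with the largest second coordinate. Output $G_{i,n}$ if $A_i$ meets the interval $[n,|\sigma|]$, and $G_{i,\infty}$ if it does not.

Consider a text for a member of $\mathcal L$. If $i\in S$, then $n$ eventually exceeds every element of $A_i$, so the output settles on $G_{i,\infty}$. If $i\notin S$, then $n$ stabilizes and the interval eventually meets $A_i$, so the output settles on $G_{i,n}$. Both limits are correct. □

**Claim 2** $\mathcal L\notin\mathbf O^C\mathbf{TxtFex}^a_*$.

PROOF. Suppose $\mathbf M^C$ $\mathbf{TxtFex}^a_*$-identifies $\mathcal L$, and form the texts $T_i$ of Lemma 1. Since $\mathbf M^C$ fails on $T_i$, its content is not in $\mathcal L$. By the definition of $\mathcal L$,

$$i\in S\iff T_i\text{ stalls}. \tag{2}$$

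With oracle $C'$ we can follow the construction of $T_i$, uniformly in $i$. On reaching stage $n$, list $D_n$ by asking the $\Sigma_1$ question "is $\mathrm{card}(W_e)>n+a$?" for each $e\le n$. Given this finite list, stage $n$ is a $C$-computation, so ask $C'$ whether it ends. If it does, run it and proceed to the next stage. If it does not, accept $i$.

By (2), this procedure accepts exactly $S$. So $S$ is r.e. in $C'$, contrary to $S\notin\Sigma_2^C$. □

The two claims prove the theorem. ∎

The bound $e\le n$ is what keeps the argument at level $\Sigma_2^C$. Without it, a single stage could need infinitely many halting questions.

### 4.2 $\mathbf O^A\mathbf{TxtBc}^a$-identification

**Lemma 2** *Let $D_n=\{e\mid W_e\text{ is infinite}\}$ for every $n$. Then $\mathbf M^C$ fails on $T_i$ in the sense of $\mathbf{TxtBc}^*$.*

PROOF. If $T_i$ stalls, its content is finite and all but finitely many conjectures generate infinite sets. Otherwise its content is infinite and every stage ends with a conjecture that generates a finite set. ∎

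This yields Theorem 3 of [6].

**Theorem 2** *Let $B$ and $S$ be defined as in Theorem 1. If $S\notin\Sigma_3^C$, then some class in $\mathbf O^B\mathbf{TxtEx}$ lies outside $\mathbf O^C\mathbf{TxtBc}^*$.*

PROOF. Take the same $\mathcal L$, so that Claim 1 applies. If $\mathbf M^C$ $\mathbf{TxtBc}^*$-identifies $\mathcal L$, then (2) holds for the texts of Lemma 2, for the same reason as before.

Stage $n$, begun at $\sigma$, ends just when $\mathbf M^C$ conjectures a finite set on $\sigma$ followed by some positive number of copies of $\langle i,n\rangle$. This condition is $\Sigma_2^C$. So $C''$ can decide whether a stage ends. It also decides $D_n$, so it can run the stage when it does end. As in Claim 2, $S$ is r.e. in $C''$, contrary to $S\notin\Sigma_3^C$. ∎

The remaining numbered results of [6] follow from Lemma 2 alone. The first corollary is immediate and covers Corollaries 1, 3 and 5 there. The second covers Corollaries 2, 4 and 6, which state that there is no maximal inference degree.

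**Corollary 1** *For every $A$, $\mathcal E\notin\mathbf O^A\mathbf{TxtBc}^*$.*

**Corollary 2** *For every $A$ there is a $B$ such that $\mathbf O^A\mathbf I\subset\mathbf O^B\mathbf I$ for all the criteria $\mathbf I$ of Definition 1.*

PROOF. List all machines as $\mathbf M_0,\mathbf M_1,\ldots$, not necessarily effectively. Let $T_i$ be the $i$-th text of Lemma 2 for $\mathbf M_i^A$, and choose a grammar $g(i)$ for its content. Every machine with oracle $A$ fails on a text for a member of $\{W_{g(i)}\mid i\in N\}$, so this class is outside $\mathbf O^A\mathbf{TxtBc}^*$.

Let $B$ be the join of $A$ and the graph of $g$. With oracle $B$, read $i$ from the first datum $\langle i,x\rangle$ and output $g(i)$. (For totality, search for $g(i)$ only up to the length of the input, and output $0$ until it is found.) Thus the class is in $\mathbf O^B\mathbf{TxtEx}$. Since $B$ computes $A$, we have $\mathbf O^A\mathbf I\subseteq\mathbf O^B\mathbf I$, and by (1) the inclusion is proper. ∎

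### 4.3 $\mathbf O^A\mathbf{TxtFex}^*_*$-identification

Jain and Sharma remark, without giving a proof, that cylindrification extends their first two theorems to $a=*$. None of the results above depends on this remark, and we prove it only for completeness. The proof follows their suggestion and uses the search over extensions that underlies Blum and Blum's locking argument [3].

**Proposition 1** *Theorem 1 also holds for $a=*$.*

PROOF. Replace each $L\in\mathcal L$ by $\widehat L=\{\langle z,y\rangle\mid z\in L,\ y\in N\}$. The new class is in $\mathbf O^B\mathbf{TxtEx}$: run the machine of Claim 1 on first coordinates, and effectively convert each conjecture $e$ into a grammar for $\widehat{W_e}$.

Suppose $\mathbf M^C$ $\mathbf{TxtFex}^*_*$-identifies the new class. Given $i$, start with $\sigma$ empty. At stage $n$, append the $n$-th smallest element of $\widehat L_{i,\infty}$ to $\sigma$. Then search for a finite extension $\tau$ of $\sigma$ with content in $\widehat L_{i,\infty}$ and $\mathbf M^C(\tau)>n$, and replace $\sigma$ by $\tau$.

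If every search succeeds, we obtain a text for $\widehat L_{i,\infty}$ with unbounded conjectures, so $i\notin S$. If the search at stage $n$ fails, then for every large finite $m$, $\sigma$ begins a text for $\widehat L_{i,m}$ on which all later conjectures are at most $n$. No grammar is $*$-correct for two of these infinitely many languages. So $\mathbf M^C$ fails on one of them, and $i\in S$.

Each search is a $C$-computation, so $C'$ can tell whether it succeeds. Hence $S$ is r.e. in $C'$, contrary to $S\notin\Sigma_2^C$. ∎
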